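\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{float}
\usepackage{indentfirst}

\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\lam}{\lambda}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Backward Stability of Explicit External Deflation\\
for Nonsymmetric and Nonlinear Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
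We determine which shift rules make Hotelling's explicit external deflation backward stable for nonsymmetric matrices. Consider all matrices whose numerical range lies in a compact convex set $\mc K$ with nonempty interior. Let each computed eigenvalue $\lam$, taken from a wanted region of $\mc K$, be moved by a shift $\sigma(\lam)$ that depends continuously on $\lam$. The procedure is backward stable on this class if and only if no point of $\mc K$ is closer to $\lam+\sigma(\lam)$ than to $\lam$, for any wanted $\lam$. When the condition holds strictly and the residuals are small, the backward error is at most a constant times the norm of the residual matrix, whatever the number, multiplicity and conditioning of the eigenvalues. When it fails, exponentially small residuals can produce a backward error of order one. For matrices of norm at most $a$ and a constant shift, the threshold is $|\sigma|=4a$.

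The procedure extends to nonlinear problems. For matrix polynomials we bound the backward error in the coefficients in terms of the resolvent on one contour. For every holomorphic matrix function on a simply connected proper subdomain of the plane, a conformal version has a holomorphic backward error of at most twice the sum of the residual norms. This last bound needs no further assumption and is sharp to within a factor of two.
\end{abstract}

\section{Introduction}

Let $A$ be an arbitrary $n\times n$ complex matrix and let $\mc I$ be a region of the complex plane. We wish to compute a partial decomposition
\begin{equation}\label{eq:partial}
AV=VT,
\end{equation}
where $V$ has independent columns and $T$ is upper triangular, with the eigenvalues of $A$ in $\mc I$ on its diagonal. The region may contain many eigenvalues, and they may be clustered, defective or ill-conditioned. We also consider the same task for a holomorphic matrix function $F(z)$, whose eigenvalues are the zeros of $\det F(z)$.

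Suppose that only a solver for one eigenpair is available. Hotelling's deflation \cite{Hotelling} takes a computed pair $(\lam_1,v_1)$ with $v_1$ of unit length, chooses a shift $\sigma_1$, and calls the solver again on
\[
A_1=A+\sigma_1v_1v_1^* .
\]
If the pair is exact, the update moves $\lam_1$ to $\lam_1+\sigma_1$ and keeps the other eigenvalues. Repeating the step gives the explicit external deflation (EED) procedure. It uses no left eigenvectors and no orthogonalization, and unlike locking \cite{LS} it leaves the solver untouched. For nonsymmetric $A$ the update is also known as a Wielandt deflation. Since each call works on a matrix built from all the earlier errors, its stability has long been in doubt; see \cite[p.~585]{Wilkinson} and \cite[p.~96]{SaadBook}.

Lin, Lu and Bai \cite{LLB} removed this doubt for symmetric matrices. They showed that suitable shifts, of the order of $\|A\|$, keep the computed vectors nearly orthogonal and the backward error small. Guarantees for deflation by projection, for positive semidefinite matrices, are given in \cite{AL,JKL}. For nonsymmetric matrices, Saad \cite{Saad} analyzed a variant that orthonormalizes the vectors. His bound depends on the angles met during the run, and he judged the method safe for a small number of eigenvalues when these angles are not small. For nonlinear problems there are the nonequivalence deflations \cite{GLW,FLPW} and Effenberger's extension of invariant pairs \cite{Eff}. Backward errors of a given set of nonlinear eigenvalues or eigenpairs can be evaluated after the computation \cite{KKM,GR}. We know of no a priori bound on the error that a nonlinear deflation accumulates.

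The argument of \cite{LLB} is not available in these settings, because the computed vectors are not nearly orthogonal even when the solver is exact. In this paper we show that stability is governed by the perpendicular bisectors between the computed eigenvalues and their shifted images. We obtain three results.
\begin{enumerate}[(i)]
\item Consider the matrices whose numerical range lies in a compact convex set $\mc K$ with nonempty interior, and a continuous shift rule on a wanted region of $\mc K$. EED is backward stable on this class if and only if $\mc K$ does not cross any of the bisectors (Theorem~\ref{thm:main}). For instance, suppose $\|A\|\le a$, $|\lam_j|\le a$ and $|\sigma_j|\ge 8a$. If the matrix $E$ of residuals satisfies $\|E\|\le a/40$, the backward error is at most $5\|E\|$ (Theorem~\ref{thm:practice}). In contrast, the shifts recommended in \cite{LLB} for symmetric matrices are exponentially unstable on a Jordan block (Example~\ref{ex:jordan}).
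\item For pencils and matrix polynomials, with possibly singular leading coefficient, EED computes an exact minimal invariant pair of a nearby polynomial. Here the residuals must be small, and the computed eigenvalues must be enclosed by a contour that avoids the spectrum and the bisectors. The constant is explicit and does not depend on the number of steps (Theorems~\ref{thm:indep} and~\ref{thm:backerr}).
\item For every holomorphic matrix function on a simply connected domain other than $\C$, a conformal version of EED has backward error at most twice the sum of the residual norms (Theorem~\ref{thm:hol}). The perturbation is a holomorphic function and need not share the structure of $F$. No smallness, separation or simplicity assumption is made.
\end{enumerate}

Several ingredients are classical. An exact EED step is a nonequivalence transformation in the sense of \cite{GLW,FLPW}. The factors that we split off are Blaschke--Potapov factors \cite{Potapov}, and we multiply them as in the compact WY representation \cite{SVL}. The unstable examples are triangular Toeplitz matrices, the standard source of large resolvents \cite{TE}. The idea of starting from governing equations that contain the residuals is taken from \cite{LLB}.

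Section~\ref{sec:eed} defines the procedure and derives its governing equations. Section~\ref{sec:analysis} contains the stability analysis. Section~\ref{sec:practice} turns it into a choice of shifts and an algorithm that misses no wanted eigenvalue. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes.

We write $\|\cdot\|$ for the 2-norm, $X^*$ for the conjugate transpose, $X^+$ for the pseudoinverse and $\smin(X)$ for the smallest singular value. Eigenvalues are counted with algebraic multiplicity. The numerical range is $W(A)=\{x^*Ax:\|x\|=1\}$, and $\|(zI-A)^{-1}\|\le 1/\dist(z,W(A))$ outside it. We use Rouch\'e's theorem in the following form \cite[Lemma~2.1]{BH}. If $F$ and $\Delta$ are holomorphic on and inside a simple closed contour, and $\|\Delta(z)\|<\smin(F(z))$ on it, then $F$ and $F+\Delta$ have equally many eigenvalues inside.

\section{EED with an inexact eigensolver}\label{sec:eed}

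Let $F_0=F$ be a holomorphic $n\times n$ matrix function. At step $j$, a solver EIGSOL returns a number $\lam_j$ and a unit vector $v_j$, with residual
\[
\eta_j=F_{j-1}(\lam_j)v_j .
\]
We choose a complex shift $\sigma_j\neq0$, put $\mu_j=\lam_j+\sigma_j$, and define
\begin{equation}\label{eq:update}
F_j(z)=F_{j-1}(z)-\sigma_j\,g_j(z)v_j^*,
\qquad
g_j(z)=\frac{F_{j-1}(z)-F_{j-1}(\lam_j)}{z-\lam_j}\,v_j .
\end{equation}
The divided difference $g_j$ is holomorphic, and so is $F_j$. For $F(z)=A-zI$ we have $g_j=-v_j$ and $F_j(z)=A_j-zI$, where
\[
A_j=A_{j-1}+\sigma_jv_jv_j^*,\qquad A_0=A .
\]
This is the procedure of \cite{LLB}. As in that paper, $\eta_j$ is the true residual of the computed pair, so it includes the effect of all rounding errors made inside EIGSOL. We assume nothing else about the solver.

We call $k$ consecutive steps a \emph{run}, and we call a step \emph{exact} if $\eta_j=0$. For a run, put
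\[
V=[v_1,\dots,v_k],\quad E=[\eta_1,\dots,\eta_k],\quad G(z)=[g_1(z),\dots,g_k(z)],
\]
and $\Lambda=\diag(\lam_j)$, $\Sigma=\diag(\sigma_j)$. Let $U$ be the strictly upper triangular part of $V^*V$, so that $V^*V=I+U+U^*$, and define
\[
T=\Lambda-\Sigma U .
\]
The matrix $T$ is upper triangular with diagonal $\lam_1,\dots,\lam_k$. By \eqref{eq:update},
\[
(z-\lam_j)g_j(z)=F(z)v_j-\sum_{i<j}\sigma_ig_i(z)v_i^*v_j-\eta_j .
\]
Collecting columns gives the \emph{governing equations}
\begin{equation}\label{eq:gov}
F(z)V=G(z)(zI-T)+E,\qquad F_k(z)=F(z)-G(z)\Sigma V^* .
\end{equation}

Now let $F(z)=\sum_{i=0}^dz^iC_i$ be a polynomial with $d\ge1$, and define
\[
H(z)=[H_0(z),\dots,H_{d-1}(z)],\qquad
H_l(z)=\sum_{i>l}z^{i-1-l}C_i,\qquad
\bV=\begin{bmatrix}V\\ VT\\ \vdots\\ VT^{d-1}\end{bmatrix}.
\]
The identity $z^iI-T^i=\sum_{l<i}z^{i-1-l}T^l(zI-T)$ gives
\begin{equation}\label{eq:division}
F(z)V=H(z)\bV(zI-T)+\sum_{i=0}^dC_iVT^i .
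\end{equation}
Here $G$ is a polynomial, and right division by $zI-T$ has a unique quotient and remainder. Comparing \eqref{eq:gov} with \eqref{eq:division}, we obtain
\begin{equation}\label{eq:govpoly}
G(z)=H(z)\bV,\qquad \sum_{i=0}^dC_iVT^i=E .
\end{equation}
For a matrix, $H=-I$, $\bV=V$, and the second equation reads $AV=VT+E$.

The shifts enter the analysis through the \emph{margins}
\begin{equation}\label{eq:margin}
\theta_j(z)=1-2\re\frac{z-\lam_j}{\sigma_j}
=\frac{|z-\mu_j|^2-|z-\lam_j|^2}{|\sigma_j|^2}.
\end{equation}
The function $\theta_j$ is real affine. It equals $1$ at $\lam_j$ and $-1$ at $\mu_j$, and it vanishes on the perpendicular bisector of these two points.

\section{Backward stability analysis}\label{sec:analysis}

We first fix the notion of backward stability. We then bound the loss of independence of the computed vectors and the backward error, and use the bounds to classify the stable shift rules for matrices. General holomorphic functions are treated last.

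\subsection{Notion of backward stability}

For a matrix, the backward error of a run is
\[
\delta_k=\min\{\|\Delta\| : (A+\Delta)V=VT\}
\]
if $V$ has full column rank, and $\delta_k=\infty$ otherwise. If $\delta_k$ is finite and $V=QR$ is a QR factorization, then $(A+\Delta)Q=Q(RTR^{-1})$ is a partial Schur decomposition with eigenvalues $\lam_1,\dots,\lam_k$.

For a polynomial, $\delta_k$ is the least value of $\|[\Delta C_0,\dots,\Delta C_{d-1}]\|$ subject to
\[
\sum_{i=0}^d(C_i+\Delta C_i)VT^i=0,\qquad \Delta C_d=0 ,
\]
and again $\delta_k=\infty$ unless $\bV$ has full column rank. The constraint and the rank condition say that $(V,T)$ is a minimal invariant pair \cite{Kressner} of the perturbed polynomial.

Like \cite{LLB}, we allow constants that are polynomial in the number of steps. Thus EED is \emph{backward stable} on a class of runs if there is a polynomial $p$, positive for $k\ge1$, such that every run in the class with $\|E\|\le 1/p(k)$ has $\delta_k\le p(k)\|E\|$. If every residual has norm at most $\epsilon$, then $\|E\|\le\sqrt k\,\epsilon$.

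\subsection{Loss of independence}

The analysis rests on the lower triangular matrix
\begin{equation}\label{eq:N}
N(z)=\Sigma^{-1}(zI-T)-V^*V=\Sigma^{-1}(zI-\Lambda)-I-U^* .
\end{equation}
Its diagonal entries are $(z-\mu_j)/\sigma_j$, so it is invertible for $z\notin\{\mu_1,\dots,\mu_k\}$. For such $z$, put
\[
b_j(z)=\frac{z-\lam_j}{z-\mu_j},\qquad
B_j(z)=I+(b_j(z)-1)v_jv_j^*,\qquad
B(z)=B_k(z)\cdots B_1(z).
\]
The first lemma holds for arbitrary unit vectors $v_j$, however close to dependent they are.

\begin{lemma}\label{lem:N}
We have $B(z)=I+VN(z)^{-1}V^*$. Moreover,
\begin{equation}\label{eq:nu}
\|N(z)^{-1}\|\le\nu_0,\qquad \|N(z)^{-1}V^*\|\le\nu_1
\end{equation}
in each of the following cases:
\begin{enumerate}[(a)]
\item $\theta_j(z)\ge\theta>0$ for all $j$, with $\nu_0=2/\theta$ and $\nu_1=\theta^{-1/2}$;
\item $\theta_j(z)\ge-1/(8k)$ for all $j$, with $\nu_0=8k$ and $\nu_1=4\sqrt k$.
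\end{enumerate}
\end{lemma}

\begin{proof}
Solve $Nu=V^*w+f$ by forward substitution, and put $w_j=w+\sum_{i\le j}u_iv_i$. Since $\sigma_j/(z-\mu_j)=b_j-1$, row $j$ gives
\begin{equation}\label{eq:forward}
u_j=(b_j-1)(v_j^*w_{j-1}+f_j),\qquad w_j=B_jw_{j-1}+(b_j-1)f_jv_j .
\end{equation}
For $f=0$ this yields $w+VN^{-1}V^*w=w_k=Bw$.

(a) By \eqref{eq:N} and $U+U^*=V^*V-I$,
\begin{equation}\label{eq:dissipative}
N(z)+N(z)^*=-\diag(\theta_j(z))-V^*V .
\end{equation}
Hence $\theta\|u\|^2+\|Vu\|^2\le-2\re u^*Nu$ for every $u$. The right side is at most $2\|u\|\|Nu\|$, which gives the first bound. If $Nu=V^*w$, the right side equals $-2\re (Vu)^*w\le\|Vu\|^2+\|w\|^2$, which gives the second.

(b) By \eqref{eq:margin},
\[
\frac1{|b_j-1|}=\Big|1-\frac{z-\lam_j}{\sigma_j}\Big|\ge\frac{1+\theta_j}{2}\ge\frac7{16},
\qquad
|b_j|^2=1-\theta_j|b_j-1|^2\le1+\frac{32}{49k}.
\]
As $\|B_j\|\le\max(1,|b_j|)$, a product of at most $k$ of the $B_j$ has norm at most $e^{16/49}<7/5$. Taking $f=0$ in \eqref{eq:forward} gives $|u_j|\le4\|w\|$ for all $j$. Taking $w=0$ and $f=e_i$ shows that each entry of $N^{-1}$ has modulus at most $(16/7)^2(7/5)<8$. Both bounds follow.
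\end{proof}

For $k\ge 2$, small residuals say nothing about the backward error until we know that $\bV$ is far from rank deficient. The next theorem proves this for all $k$ columns at once, so that no constant is compounded from step to step.

\begin{theorem}\label{thm:indep}
Consider a run on a polynomial $F$ of degree $d\ge1$. Let $\Gamma$ be a rectifiable simple closed contour of length $2\pi\ell$ that encloses $\lam_1,\dots,\lam_k$ and on which $F$ is nonsingular. Suppose that case (a) of Lemma~\ref{lem:N} holds throughout $\Gamma$, or that case (b) does. Put
\[
\beta=\max_{z\in\Gamma}\|F(z)^{-1}\|,\qquad
h=\max_{z\in\Gamma}\|F(z)^{-1}H(z)\|,\qquad
s=\min_j|\sigma_j| .
\]
If
\begin{equation}\label{eq:xi}
\xi\equiv\nu_1\beta\Big(1+\frac{\ell\nu_0}{s}\Big)\|E\|<1,
\end{equation}
then $\bV$ has full column rank and
\begin{equation}\label{eq:indep}
\|\bV^+\|\le\frac{\ell h\nu_1}{1-\xi}.
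\end{equation}
\end{theorem}

\begin{proof}
The margins are affine, so their lower bounds extend to the inside of $\Gamma$. Since $\theta_j(\mu_j)=-1$, no $\mu_j$ lies on or inside $\Gamma$, and $N^{-1}$ is holomorphic there. Fix $x\in\C^k$ and define
\[
y(z)=(zI-T)^{-1}x,\qquad y_0(z)=N(z)^{-1}\Sigma^{-1}x .
\]
All eigenvalues of $T$ are inside $\Gamma$, and $y_0$ is holomorphic there. Therefore
\begin{equation}\label{eq:cauchy}
x=\frac1{2\pi i}\oint_\Gamma\big(y(z)-y_0(z)\big)\,dz .
\end{equation}

Let $z\in\Gamma$. By \eqref{eq:N} we have $(N+V^*V)y=\Sigma^{-1}x$, and by \eqref{eq:gov} and \eqref{eq:govpoly} we have $FVy=H\bV x+Ey$. Consequently
\[
y-y_0=-N^{-1}V^*Vy=-N^{-1}V^*\big(F^{-1}H\bV x+F^{-1}Ey\big).
\]
Put $\kappa=\nu_1\beta\|E\|\le\xi$. From \eqref{eq:nu} and $\|y\|\le\|y-y_0\|+\nu_0\|x\|/s$ we get
\[
(1-\kappa)\|y-y_0\|\le\nu_1h\|\bV x\|+\frac{\kappa\nu_0}{s}\|x\| .
\]
By \eqref{eq:cauchy}, $\|x\|\le\ell\max_\Gamma\|y-y_0\|$. Hence
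\[
\Big(1-\kappa-\frac{\kappa\ell\nu_0}{s}\Big)\|x\|\le\ell h\nu_1\|\bV x\| ,
\]
and the factor on the left is $1-\xi$.
\end{proof}

\subsection{Backward error norm}

The next lemma relates the deflated problem to the original one.

\begin{lemma}\label{lem:factor}
For $z\notin\{\mu_1,\dots,\mu_k\}$,
\begin{equation}\label{eq:factor}
F(z)+EN(z)^{-1}V^*=F_k(z)B(z),\qquad
\det B(z)=\prod_{j=1}^k\frac{z-\lam_j}{z-\mu_j}.
\end{equation}
This holds for any $F$, $G$, $E$ and $F_k$ that satisfy \eqref{eq:gov}.
\end{lemma}

\begin{proof}
By \eqref{eq:gov} and \eqref{eq:N}, $F_kV=G(zI-T)+E-G\Sigma V^*V=G\Sigma N+E$. By Lemma~\ref{lem:N},
\[
F_kB=F_k+F_kVN^{-1}V^*=F_k+G\Sigma V^*+EN^{-1}V^*=F+EN^{-1}V^* .
\]
Finally, $\det B_j=b_j$.
\end{proof}

In particular, an exact step on a matrix replaces one copy of the eigenvalue $\lam_j$ by $\mu_j$ and keeps all other eigenvalues.

\begin{theorem}\label{thm:backerr}
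Under the assumptions of Theorem~\ref{thm:indep},
\begin{equation}\label{eq:backerr}
\delta_k=\|E\bV^+\|\le\frac{\ell h\nu_1}{1-\xi}\,\|E\| .
\end{equation}
The minimum is attained by $[\Delta C_0,\dots,\Delta C_{d-1}]=-E\bV^+$. The determinant of the perturbed polynomial $\widetilde F$ is divisible by $\prod_{j=1}^k(z-\lam_j)$.
\end{theorem}

\begin{proof}
By \eqref{eq:govpoly}, the constraint on $X=[\Delta C_0,\dots,\Delta C_{d-1}]$ is $X\bV=-E$. The matrix $-E\bV^+$ satisfies it. Every solution has $X\bV\bV^+=-E\bV^+$, so no solution has smaller norm. Now \eqref{eq:backerr} follows from \eqref{eq:indep}.

By \eqref{eq:division}, $\widetilde F$ satisfies \eqref{eq:gov} with zero residual and polynomials $\widetilde G$, $\widetilde F_k$. Lemma~\ref{lem:factor} then gives
\[
\det\widetilde F(z)\prod_j(z-\mu_j)=\det\widetilde F_k(z)\prod_j(z-\lam_j).
\]
The $\lam_j$ are inside $\Gamma$ and the $\mu_j$ are outside, so the two products are coprime.
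\end{proof}

In case (a), the constant in \eqref{eq:backerr} involves neither $k$ nor any separation or condition number of the eigenvalues inside $\Gamma$. The contour need not enclose the whole spectrum, and $C_d$ may be singular.

\subsection{Backward stability of EED for matrices}

Let $\mc K\subset\C$ be compact and convex with nonempty interior. Let the wanted region $\mc I\subseteq\mc K$ be the closure of a nonempty open set. A \emph{shift rule} is a continuous function $\sigma:\mc I\to\C\setminus\{0\}$. A run on a matrix $A$, of any size, is \emph{admissible} if
\[
W(A)\subseteq\mc K,\qquad \lam_j\in\mc I,\qquad \sigma_j=\sigma(\lam_j)\quad\text{for all }j .
\]
The margin of the rule is
\begin{equation}\label{eq:thetastar}
\theta_*=\min_{\lam\in\mc I,\ z\in\mc K}\Big(1-2\re\frac{z-\lam}{\sigma(\lam)}\Big).
\end{equation}
Thus $\theta_*\ge0$ means that $|z-\lam|\le|z-\lam-\sigma(\lam)|$ for all $\lam\in\mc I$ and $z\in\mc K$.

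Theorem~\ref{thm:backerr} will handle $\theta_*\ge0$. For the converse we need a matrix on which deflation fails to remove an eigenvalue in the numerical sense.

\begin{lemma}\label{lem:ghost}
Let $\lam\in\inter\mc K$, $\sigma\ne0$ and $\mu=\lam+\sigma$. Suppose that some point of $\mc K$ is closer to $\mu$ than to $\lam$, and put $a=\max_{z\in\mc K}|z|$. There are constants $C>0$ and $q\in(0,1)$, a compact convex set $\mc K'\subset\inter\mc K$, and $m\times m$ matrices $S_m$ with $W(S_m)\subseteq\mc K'$ and $\|S_m\|\le a$, with the following property. The only eigenvalue of $S_m$ is $\lam$, and $m$ exact steps with shift $\sigma$ lead to a matrix $Y_m$ such that
\[
\smin(Y_m-\lam I)\le Cq^m\qquad\text{for all large }m ,
\]
although the only eigenvalue of $Y_m$ is $\mu$.
\end{lemma}

\begin{proof}
\emph{The matrices.} The set
\[
\mc L=\{z\in\inter\mc K:|z-\lam|<|z-\mu|\}
\]
is open and convex, contains $\lam$, and is a proper subset of $\inter\mc K$. Let $\phi$ map the unit disk conformally onto $\inter\mc K$, with $\phi(0)=\lam$ and $\phi'(0)=\rho_0>0$. Let $\psi$ map $\mc L$ conformally onto the unit disk, with $\psi(\lam)=0$ and $\psi'(\lam)=1/\rho_1>0$. The map $\phi^{-1}\circ\psi^{-1}$ fixes $0$ and is not onto the disk, so Schwarz's lemma gives $\rho_1<\rho_0$. Choose $t\in(\rho_1/\rho_0,1)$ and put
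\[
q=\frac{\rho_1}{t\rho_0}<1,\qquad S_m=\phi(tJ_m),
\]
where $J_m$ is the nilpotent upper triangular Jordan block. Then $S_m$ is upper triangular Toeplitz with diagonal $\lam$ and first superdiagonal $t\rho_0$. With $\hat x(\alpha)=\sum_jx_je^{-ij\alpha}$ we have
\[
y^*S_mx=\frac1{2\pi}\int_0^{2\pi}\phi(te^{i\alpha})\,\hat x(\alpha)\overline{\hat y(\alpha)}\,d\alpha .
\]
Hence $\|S_m\|\le a$, and $W(S_m)$ lies in the convex hull $\mc K'$ of $\{\phi(\zeta):|\zeta|\le t\}$. This is a compact subset of $\inter\mc K$. Put $\epsilon=\dist(\mc K',\partial\mc K)>0$.

\emph{The exact run.} We construct unit vectors $v_j\in\C^j$ which, padded with zeros, give exact steps with eigenvalue $\lam$ on every $S_m$ with $m\ge j$. Take $v_1=1$, and suppose that $v_1,\dots,v_m$ have been found. By Lemma~\ref{lem:factor}, the matrix $Y_m=S_m+\sigma\sum_{j\le m}v_jv_j^*$ has only the eigenvalue $\mu$. The same $m$ steps turn $S_{m+1}$ into
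\[
Z=\begin{bmatrix}Y_m&p\\0&\lam\end{bmatrix},\qquad \|p\|\le a,
\]
where $p$ is part of the last column of $S_{m+1}$. Let $v_{m+1}$ be a unit eigenvector of $Z$ for $\lam$, with leading part $u\in\C^m$ and last entry $r$. It remains an eigenvector after padding, because larger deflated matrices have zeros below the block $Z$. Since $(Y_m-\lam I)u=-rp$,
\begin{equation}\label{eq:ghost}
\smin(Y_m-\lam I)\le\frac{a|r|}{\sqrt{1-|r|^2}}\qquad\text{if }|r|<1 .
\end{equation}

\emph{The decay of $r$.} Consider the rational function
\[
f(z)=e_1^*(zI-S_{m+1})^{-1}v_{m+1}.
\]
On $\partial\mc K$ we have $|f|\le1/\epsilon$. Lemma~\ref{lem:factor} gives $S_{m+1}-zI=(Z-zI)B(z)$, and so
\[
(zI-S_{m+1})^{-1}v_{m+1}=\frac{B(z)^{-1}v_{m+1}}{z-\lam}.
\]
On the bisector of $\lam$ and $\mu$, each $b_j$ has modulus one and $B(z)$ is unitary. There $|f|\le1/|z-\lam|\le2/|\sigma|$. Thus $|f|\le M\equiv\max(1/\epsilon,2/|\sigma|)$ on all of $\partial\mc L$.

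The only possible pole of $f$ is $\lam$, and its order is at most $m+1$. Since $(S_{m+1}-\lam I)^m=(t\rho_0)^me_1e_{m+1}^*$, the coefficient of $(z-\lam)^{-m-1}$ is $(t\rho_0)^mr$. The function $f\psi^{m+1}$ is therefore holomorphic in $\mc L$, and its value at $\lam$ is $(t\rho_0)^mr\rho_1^{-m-1}$. By the maximum principle,
\begin{equation}\label{eq:r}
|r|\le M\rho_1q^m .
\end{equation}
Together with \eqref{eq:ghost}, this proves the lemma.
\end{proof}

We can now classify the shift rules.

\begin{theorem}\label{thm:main}
EED is backward stable on the admissible runs if and only if $\theta_*\ge0$. More precisely, there are constants $c,C>0$ and $q\in(0,1)$, depending only on $\mc K$, $\mc I$ and the shift rule, for which the following hold.
\begin{enumerate}[(i)]
\item If $\theta_*>0$, every admissible run with $\|E\|\le c$ has $\|V^+\|\le C$ and $\delta_k\le C\|E\|$.
\item If $\theta_*=0$, every admissible run with $\|E\|\le ck^{-5/2}$ has $\|V^+\|\le Ck^{3/2}$ and $\delta_k\le Ck^{3/2}\|E\|$.
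\item If $\theta_*<0$, then for every large $n$ there is an admissible run of $n$ steps on an $n\times n$ matrix $A$, with $\|A\|\le\max_{z\in\mc K}|z|$ and $\|E\|\le Cq^n$, such that no matrix $A+\Delta$ with $\|\Delta\|<c$ has the computed eigenvalues $\lam_1,\dots,\lam_n$. All steps but the last are exact.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s_0=\min_{\mc I}|\sigma(\cdot)|$, and let $\Gamma$ be the boundary of the $\epsilon$-neighborhood of $\mc K$, with $0<\epsilon\le s_0$. Its length is bounded independently of $\epsilon$. For an admissible run,
\[
s\ge s_0,\qquad \beta=h\le1/\epsilon,\qquad \theta_j\ge\theta_*-2\epsilon/s_0\quad\text{on }\Gamma .
\]

(i) Take $\epsilon=s_0\theta_*/4$, noting that $\theta_*\le1$. Case (a) of Lemma~\ref{lem:N} holds with $\theta=\theta_*/2$. Then $\xi\le1/2$ if $c$ is small enough, and Theorems~\ref{thm:indep} and~\ref{thm:backerr} apply.

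(ii) Take $\epsilon=s_0/(16k)$. Case (b) holds, with $\nu_0=8k$, $\nu_1=4\sqrt k$ and $\beta=h\le16k/s_0$. Hence $\xi=O(k^{5/2})\|E\|$ and $\ell h\nu_1=O(k^{3/2})$, and the same theorems apply.

(iii) By continuity, the expression in \eqref{eq:thetastar} is negative for some $z\in\mc K$ and some $\lam\in\inter\mc I\subseteq\inter\mc K$. Apply Lemma~\ref{lem:ghost} with $\sigma=\sigma(\lam)$. Choose $\lam'\in\partial\mc K$ and let
\[
A=\diag(S_{n-1},\lam').
\]
Then $W(A)\subseteq\mc K$ and $\|A\|\le\max_{\mc K}|z|$. After $n-1$ exact steps the deflated matrix is $\diag(Y_{n-1},\lam')$. At step $n$, let the solver return $\lam$ and a right singular vector for $\smin(Y_{n-1}-\lam I)$, padded with a zero. This run is admissible, it returns $\lam$ a total of $n$ times, and $\|E\|=O(q^n)$.

Put $c=\frac12\dist(\mc K',\partial\mc K)$. On the circle $|z-\lam'|=c$ we have $\smin(A-zI)\ge c$. By Rouch\'e's theorem, every $A+\Delta$ with $\|\Delta\|<c$ has an eigenvalue inside this circle. The point $\lam\in\mc K'$ lies outside it, so $\lam$ cannot be an $n$-fold eigenvalue of $A+\Delta$.

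Parts (i) and (ii) give backward stability. In (iii) we have $\delta_n\ge c$ while $\|E\|$ decays exponentially, which rules it out.
\end{proof}

\begin{remark}
The bisector has a dynamical meaning. Take exact steps with $\sigma_j=2(\gamma-\re\lam_j)>0$, so that every bisector is the line $\re z=\gamma$. At $z=\gamma$, identity \eqref{eq:dissipative} becomes the Lyapunov equation
\[
\Sigma^{-1}(T-\gamma I)+(T-\gamma I)^*\Sigma^{-1}=-V^*V ,
\]
of the triangular kind familiar from Hammarling's method \cite{Hammarling}. Since $AV=VT$, it gives
\[
\int_0^\infty e^{-2\gamma t}\|e^{tA}Vx\|^2\,dt=\sum_j\frac{|x_j|^2}{\sigma_j}.
\]
So the computed vectors are exactly orthogonal in the inner product defined by the left side. The matrix $\Sigma^{-1/2}V^+$ is large precisely when $e^{t(A-\gamma I)}$ has large transient energy on the computed subspace.
\end{remark}

\subsection{Backward stability of EED for holomorphic functions}

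Let $\Omega\ne\C$ be a simply connected domain and let $F$ be holomorphic on $\Omega$. A general $F$ has no distinguished coefficients. Following \cite{BH}, we therefore allow holomorphic perturbations and measure them by
\[
\|\Delta\|_\Omega=\sup_{z\in\Omega}\|\Delta(z)\| .
\]

The preceding analysis suggests making the boundary of $\Omega$ play the part of the bisector. Given $\lam_j\in\Omega$, now let $b_j$ be a conformal map of $\Omega$ onto the unit disk with $b_j(\lam_j)=0$, and keep the notation $B_j=I+(b_j-1)v_jv_j^*$. Define
\begin{equation}\label{eq:confupdate}
F_j(z)=F_{j-1}(z)+\frac{1-b_j(z)}{b_j(z)}\big(F_{j-1}(z)-F_{j-1}(\lam_j)\big)v_jv_j^*+\Xi_j(z).
\end{equation}
The holomorphic function $\Xi_j$ stands for any error made in forming or storing the update. The singularity at $\lam_j$ is removable.

If $\Omega$ is a half-plane, we may take $b_j=(z-\lam_j)/(z-\mu_j)$ with $\mu_j$ the mirror image of $\lam_j$ in $\partial\Omega$. Then \eqref{eq:confupdate} with $\Xi_j=0$ is exactly \eqref{eq:update}. If $\Omega$ is a disk, $b_j$ is a M\"obius map, and the update does not raise the degree of a polynomial.

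\begin{theorem}\label{thm:hol}
Let $F_0=F$ be holomorphic on $\Omega$, and let $F_1,\dots,F_k$ be given by \eqref{eq:confupdate} for any points $\lam_j\in\Omega$ and unit vectors $v_j$. Put $\eta_j=F_{j-1}(\lam_j)v_j$ and
\[
\varepsilon=\sum_{j=1}^k\big(2\|\eta_j\|+\|\Xi_j\|_\Omega\big).
\]
There is a holomorphic function $\Delta$ such that
\begin{equation}\label{eq:hol}
F+\Delta=F_kB_k\cdots B_1,\qquad \|\Delta\|_\Omega\le\varepsilon .
\end{equation}
Furthermore:
\begin{enumerate}[(i)]
\item $\det(F+\Delta)=b_1\cdots b_k\det F_k$. Thus the eigenvalues of $F+\Delta$ are $\lam_1,\dots,\lam_k$ together with those of $F_k$.
\item $\|F_k\|_\Omega\le\|F\|_\Omega+\varepsilon$, and $\smin(F_k(z))\ge\smin(F(z))-\varepsilon$ for all $z\in\Omega$.
\item Suppose that $\smin(F(z))>\varepsilon$ on a simple closed contour in $\Omega$. Then the number of eigenvalues of $F$ inside it equals the number of $\lam_j$ inside it plus the number of eigenvalues of $F_k$ inside it.
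\end{enumerate}
\end{theorem}

\begin{proof}
Multiply \eqref{eq:confupdate} on the right by $B_j$ and use $v_j^*B_j=b_jv_j^*$. The terms containing $F_{j-1}(z)v_jv_j^*$ cancel, and we are left with
\begin{equation}\label{eq:onestep}
F_jB_j=F_{j-1}+\Delta_j,\qquad \Delta_j=(b_j-1)\eta_jv_j^*+\Xi_jB_j .
\end{equation}
On $\Omega$ we have $|b_j|<1$ and $\|B_j\|\le1$, so $\|\Delta_j\|_\Omega\le2\|\eta_j\|+\|\Xi_j\|_\Omega$. Iterating \eqref{eq:onestep} gives \eqref{eq:hol} with $\Delta=\sum_j\Delta_jB_{j-1}\cdots B_1$.

Part (i) follows by taking determinants, and part (iii) follows from (i) and Rouch\'e's theorem. The second inequality in (ii) holds because $B_k\cdots B_1$ is a contraction. For the first, let $0<t<1$. On the closed curve $|b_j|=t$ we have $\|B_j^{-1}\|=1/t$. By \eqref{eq:onestep} and the maximum principle,
\[
\|F_j(z)\|\le\frac{\|F_{j-1}\|_\Omega+\|\Delta_j\|_\Omega}{t}\qquad\text{whenever }|b_j(z)|\le t .
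\]
Let $t\to1$ and sum over $j$.
\end{proof}

Part (ii) says that, up to $\varepsilon$, the deflated function is no larger than $F$ and has no larger pseudospectra. A relative stopping test is therefore enough. If $F$ is bounded, $\Xi_j=0$ and $\|\eta_j\|\le tol\cdot\|F_{j-1}\|_\Omega$, then
\[
\|\Delta\|_\Omega\le\big((1+2\,tol)^k-1\big)\|F\|_\Omega .
\]
Suppose also that the solver finally reports that $F_k$, after a small perturbation, has no wanted eigenvalue. We may absorb that perturbation into $\Xi_k$. By (i), the computed eigenvalues then include all wanted eigenvalues of $F+\Delta$.

Theorem~\ref{thm:hol} is consistent with Theorem~\ref{thm:main}(iii). In the unstable matrix examples a small perturbation $\Delta(z)$ exists on a half-plane, but no small constant perturbation does.

\section{EED in practice}\label{sec:practice}

\subsection{Choice of the shifts}

Suppose that we know only a bound $\|A\|\le a$, and take $\mc K=\mc I=\{|z|\le a\}$. The counterexamples in Theorem~\ref{thm:main} then have norm at most $a$. The theorem gives the exact thresholds for the two usual rules.
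\begin{itemize}
\item For a constant shift, $\theta_*=1-4a/|\sigma|$. EED is backward stable if and only if $|\sigma|\ge4a$.
\item For the rule $\sigma(\lam)=\mu-\lam$ with $|\mu|>a$, EED is backward stable if and only if $|\mu|\ge3a$. Indeed, $|\mu|\ge3a$ gives $|z-\mu|\ge2a\ge|z-\lam|$, while for $|\mu|<3a$ the points $z=-\lam=a\mu/|\mu|$ have negative margin.
\end{itemize}
We recommend twice the first threshold. The next theorem gives explicit constants and shows that no wanted eigenvalue is missed.

\begin{theorem}\label{thm:practice}
Let $\|A\|\le a$, and consider a run with $|\lam_j|\le a$ and $|\sigma_j|\ge8a$ for all $j$.
\begin{enumerate}[(i)]
\item If $\|E\|\le a/40$, then $V$ has full column rank, $\|V^+\|\le5$ and $\delta_k\le5\|E\|$.
\item Let $\mc I$ be any set that contains $\lam_1,\dots,\lam_k$. Suppose that $A_k+D$ has no eigenvalue in $\mc I$ for some $D$ with $\rho\equiv\|E\|+\sqrt k\,\|D\|\le a/40$. Then there is a matrix $\Delta$ with $\|\Delta\|\le\|D\|+5\rho$ such that $(A+\Delta)V=VT$ and the eigenvalues of $A+\Delta$ in $\mc I$ are exactly $\lam_1,\dots,\lam_k$.
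\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be the circle $|z|=2a$. The margins on $\Gamma$ are at least $1/4$. Consider any run with margins at least $1/4$ on $\Gamma$, computed eigenvalues inside $\Gamma$, $s\ge8a$, and residual matrix of norm at most $a/40$, on a matrix of norm at most $41a/40$. For it, $\nu_0=8$, $\nu_1=2$, $\ell=2a$ and $\beta=h\le40/(39a)$. Theorem~\ref{thm:indep} gives
\begin{equation}\label{eq:five}
\xi\le\frac6{39},\qquad \|V^+\|\le\frac{160}{33}<5 .
\end{equation}
With Theorem~\ref{thm:backerr}, this proves (i).

For (ii), put $\widehat A=A+D$. The same pairs and shifts form a run on $\widehat A$, with deflated matrix $A_k+D$ and residual matrix $\widehat E=E+DV$, where $\|\widehat E\|\le\rho$. By Lemma~\ref{lem:factor},
\[
\widehat A-zI+\widehat EN(z)^{-1}V^*=(A_k+D-zI)B(z).
\]
On $\Gamma$ we have $\|\widehat EN^{-1}V^*\|\le2\rho<39a/40\le\smin(\widehat A-zI)$. By Rouch\'e's theorem the left side has $n$ eigenvalues inside $\Gamma$. Hence $A_k+D$ has exactly $n-k$ there.

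Extend the run on $\widehat A$ by $n-k$ exact steps with shift $16a$, each of which removes one of these eigenvalues. The new margins on $\Gamma$ are at least $1/2$, and the new residual matrix is $[\widehat E,0]$. Thus \eqref{eq:five} applies to the extended run. Theorem~\ref{thm:backerr} gives $\Delta'$ with $\|\Delta'\|\le5\rho$ and $(\widehat A+\Delta')V_n=V_nT_n$. Here $V_n$ is square and invertible with leading columns $V$, and $T_n$ is upper triangular with leading block $T$. The last $n-k$ diagonal entries of $T_n$ are eigenvalues of $A_k+D$, so they are not in $\mc I$. Take $\Delta=D+\Delta'$.
\end{proof}

\begin{remark}
For a constant shift the constants improve. Let $x$ be a unit eigenvector of $V^*V$ with eigenvalue $\omega$, let $y=Vx/\sqrt\omega$, and let $\Delta=-EV^+$. Then
\[
y^*(A+\Delta)y=x^*Tx=x^*\Lambda x-\sigma x^*Ux,\qquad 2\re x^*Ux=\omega-1 .
\]
Hence $\|V^*V-I\|\le2(2a+\delta_k)/|\sigma|$. For $\sigma=8a$, under the assumption of (i), this is at most $17/32$. It follows that $\delta_k\le1.5\|E\|$ and $\|A_k\|\le14a$, so the deflated matrices do not grow with $k$.
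\end{remark}

\begin{remark}
A large constant shift also controls the angles in Saad's variant \cite{Saad}. There $A_j=A+\sigma Q_jQ_j^*$, where $Q_j$ comes from Gram--Schmidt applied to $v_1,\dots,v_j$. Assume $\|A\|\le a$, $|\lam_j|\le a$, $|\sigma|\ge8a$ and $\|E\|\le a/2$. The equation $A_{j-1}v_j=\lam_jv_j+\eta_j$ gives $\|Q_{j-1}^*v_j\|\le5/16$. So $V=QR$, where the diagonal entries of $R$ lie in $[0.94,1]$. If $R_0$ is the strictly upper triangular part of $R$, then
\[
AV+\sigma QR_0=V\Lambda+E .
\]
This gives $\|R_0\|\le\frac14(1+\|R_0\|)+\frac1{16}$, so $\|R_0\|\le5/12$ and $\|V^+\|\le2$. Therefore $(A-EV^+)V=V(\Lambda-\sigma R^{-1}R_0)$, with a perturbation of norm at most $2\|E\|$ for any number of steps. We do not claim that the thresholds above are sharp for this variant.
\end{remark}

\begin{remark}
For a polynomial, choose a contour $\Gamma$ around the wanted region that avoids the spectrum, and a constant shift with $|\sigma|\ge4\operatorname{diam}\Gamma$. Then $\theta\ge1/2$, and $\delta_k\le2\sqrt2\,\ell h\|E\|$ once $\xi\le1/2$.

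The deflated polynomials again stay bounded. With $M=\Sigma^{-1}(zI-T)$, \eqref{eq:gov} gives
\[
F_k=F(I-VM^{-1}V^*)+EM^{-1}V^* .
\]
Where all $\theta_j(z)\le-1$, \eqref{eq:dissipative} gives $M+M^*\succeq I+V^*V$. Then $Mu=V^*w$ implies $\|u\|^2+\|w-Vu\|^2\le\|w\|^2$, and so $\|F_k(z)\|\le\|F(z)\|+\|E\|$. This holds on a half-plane that depends only on $\Gamma$ and $\sigma$. As $F_k$ has degree at most $d$, its coefficients are bounded in terms of $F$, $\Gamma$, $\sigma$ and $\|E\|$ alone.
\end{remark}

\subsection{Algorithm}

Algorithm~\ref{alg:eed} states the resulting method for matrices. It requires EIGSOL, given a matrix $M$, to do one of two things. Either it returns $\lam\in\mc I$ and a unit vector $v$ with $\|Mv-\lam v\|\le tol\cdot a$, or it reports that some matrix within $tol\cdot a$ of $M$ has no eigenvalue in $\mc I$.

\begin{algorithm}[H]
\caption{EED for a general matrix}\label{alg:eed}
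\begin{algorithmic}[1]
\REQUIRE a bound $a\ge\|A\|$, a region $\mc I\subseteq\{|z|\le a\}$, and a tolerance $tol$.
\ENSURE $V$ and $T$ that approximately satisfy \eqref{eq:partial}.
\STATE $A_0=A$ and $k=0$;
\WHILE{EIGSOL applied to $A_k$ returns a pair $(\lam_{k+1},v_{k+1})$}
\STATE $A_{k+1}=A_k+8a\,v_{k+1}v_{k+1}^*$, kept in factored form, and $k=k+1$;
\ENDWHILE
\STATE return $V=[v_1,\dots,v_k]$ and $T=\Lambda-8aU$.
\end{algorithmic}
\end{algorithm}

We add two comments.
\begin{itemize}
\item Suppose that the algorithm stops after $k\ge1$ steps and $\sqrt k\,tol\le1/80$. By Theorem~\ref{thm:practice}, its output consists of exactly the eigenvalues in $\mc I$ of a matrix within $11\sqrt k\,tol\cdot a$ of $A$, together with a basis of their invariant subspace.
\item A product with $A_k$ costs one product with $A$ and $O(nk)$ further operations. If Schur vectors are wanted, one QR factorization of the well-conditioned matrix $V$ at the end provides them.
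\end{itemize}

\section{Examples}\label{sec:examples}

Both examples are worked out analytically.

\begin{example}\label{ex:jordan}
For symmetric matrices, \cite{LLB} recommends $\sigma_j=\mu-\lam_j$ with $\mu=\lam_1+\|A\|$. Apply this rule to the Jordan block $A=J_m$, $m\ge2$. Then $\lam_j=0$ and $\sigma_j=1$, and $m$ exact steps produce a matrix $Y_m$ whose only eigenvalue is $1$.

We follow the proof of Lemma~\ref{lem:ghost} with $\mc K$ the closed unit disk, $\phi(z)=z$ and $t=1$. On the unit circle $\|(zI-J_{m+1})^{-1}\|\le m+1$, so we may take $M=m+1$. The domain $\mc L$ is the lens $\{|z|<1,\ \re z<1/2\}$. The map
\[
w=\frac{z-e^{i\pi/3}}{z-e^{-i\pi/3}}
\]
sends it to the sector $\pi/3<\arg w<\pi$, with $w(0)=e^{2\pi i/3}$ and $|w'(0)|=\sqrt3$. The power $w^{3/2}$ opens the sector to a half-plane, in which the image of $0$ is at distance $1$ from the boundary. Hence $\rho_1=2/(\frac32\sqrt3)$, and \eqref{eq:r} becomes
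\[
|r|\le(m+1)\Big(\frac4{3\sqrt3}\Big)^{m+1}.
\]
For $m=90$, \eqref{eq:ghost} gives $\smin(Y_{90})<5\cdot10^{-9}$. After all 90 eigenvalues have been deflated exactly, the value $0$ passes a residual test with $tol=10^{-8}$ for a 91st time.

With $\sigma_j=8$ this cannot happen for any $m$. After $m$ exact steps, every pair with $|\lam|\le1$ has residual larger than $1/40$. Otherwise Theorem~\ref{thm:practice}(i) would give $m+1$ independent vectors in $\C^m$.
\end{example}

\begin{example}
The bound of Theorem~\ref{thm:hol} is sharp to within a factor of two. Let $n=1$, let $\Omega$ be the unit disk, and take $\lam_j=0$, $v_j=1$, $b_j(z)=z$ and $\Xi_j=0$. For $\epsilon>0$ put
\[
F(z)=z^k+\epsilon(1-z)\sum_{j=0}^{k-1}(-z)^j .
\]
By \eqref{eq:onestep}, $zF_j=F_{j-1}-(1-z)\eta_j$. It follows that $\eta_j=(-1)^{j-1}\epsilon$ and $F_k=1$, and the theorem gives $\|\Delta\|_\Omega\le2k\epsilon$.

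Conversely, suppose that $F+\Delta$ has a $k$-fold zero at $0$. Then the first $k$ Taylor coefficients of $-\Delta$ are $\epsilon,-2\epsilon,2\epsilon,-2\epsilon,\dots$. Fej\'er means are bounded by the supremum norm. Evaluating the one of order $k$ at $z=-1$ gives
\[
\|\Delta\|_\Omega\ge\epsilon+2\epsilon\sum_{j=1}^{k-1}\Big(1-\frac jk\Big)=k\epsilon .
\]
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

The stability of EED does not depend on the computed vectors being nearly orthogonal. It comes from the identity \eqref{eq:dissipative}, which holds whatever the residuals are. For matrices with numerical range in a given convex body, this leads to a necessary and sufficient condition on continuous shift rules, and to the thresholds $4a$ and $3a$. The same identity bounds the backward error for matrix polynomials, and the associated factorization gives an unconditional bound for holomorphic functions.

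Some questions remain. The instability in Theorem~\ref{thm:main}(iii) is a worst case over all solvers that pass the residual test, and we have not shown how often a particular solver meets it. We do not know the best power of $k$ in the borderline case $\theta_*=0$. For nonpolynomial functions, Theorem~\ref{thm:hol} shows that the update errors $\Xi_j$ are not amplified, but their size depends on how the divided differences are evaluated. A version for real matrices that deflates conjugate pairs in real arithmetic would also be useful.

\end{document}
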